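# A short proof of the asymptotic law of a boundary estimator in deconvolution problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delaigle and Gijbels estimate a jump point of a density from contaminated data by maximising the absolute derivative of a deconvolution kernel estimator. We give a short proof that their estimator is asymptotically normal about the maximiser of the mean of this derivative, taken in absolute value. The proof assumes a density that is Lipschitz apart from one jump, a suitable band-limited kernel and a bandwidth that is not too small. It covers at once all error laws whose characteristic function has no zeros, because Jensen's inequality bounds the variance below by its error-free value. A Taylor expansion then gives the main theorem of their technical report, for ordinary smooth errors, under its original hypotheses. The printed statement omits a bias term, and we determine exactly when it holds. Their statement for supersmooth errors also needs a different centring; we give a counterexample and prove the corrected form.

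*Key words and phrases:* asymptotic normality, boundary points, deconvolution, diagnostic function, Jensen's inequality, jump points.

## 1 Introduction

This paper concerns the estimation of a point $\tau$ at which a density jumps, such as an endpoint of its support, when the observations contain measurement errors. Neumann (1997) found the optimal rates for this problem under ordinary smooth errors. Goldenshluger, Tsybakov and Zeevi (2006) treated the corresponding white noise model, locating the jump at a zero of a smoothed second derivative.

Delaigle and Gijbels (2003), called DG below, proposed a kernel estimator $\hat\tau$ and studied its limit law. Their main result, Theorem 4.1, concerns ordinary smooth errors, and Theorem 4.2 is its supersmooth companion. The proofs use fourteen lemmas and four propositions. They pass through combinatorial bounds on high moments, a fine discretisation and an almost sure rate for $\hat\tau$. Lyapounov's condition is then checked separately for each class of errors, using in the supersmooth case a variance bound of Fan (1991).

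Our proof uses three short lemmas, and the only limit theorem it quotes is Lindeberg's. The saving has three sources.

1. We centre at the maximiser $\tau_h$ of the absolute mean diagnostic function. The score has mean zero there, so convergence in probability is enough and no preliminary rate is needed.
2. The error-free score is a conditional expectation of the contaminated score, so its variance is smaller. This bound makes Lindeberg's condition immediate, whatever the error law.
3. The supremum of the noise over an interval of one bandwidth is bounded by an integral. One exponential moment then replaces the moment expansions and the fine grid.

The individual tools are classical. Linearising a kernel estimator at its maximiser goes back to Parzen (1962), and Müller (1992) studied kernel maximisers as change-point estimators. The conditional unbiasedness of the deconvolution kernel is due to Stefanski and Carroll (1990). The variance comparison is the Rao–Blackwell inequality, and the exponential moment bound is the usual first step towards Bernstein's inequality.

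Two statements in DG cannot be proved as printed. Theorem 4.1 omits a second-derivative term from the bias. We prove the printed conclusion in every case where it is true, and the version centred at $\tau_h$ in all cases. Theorem 4.2 can fail even when that term is absent, but it holds when $\tau$ is replaced by $\tau_h$.

These remarks and all theorem numbers refer to the technical report. We have not been able to consult the full journal version (Delaigle and Gijbels, 2006). As we recall it, that version contains the second-derivative term, so we claim no priority for this correction.

Section 2 describes the model and the estimator. Section 3 states the results and compares the conditions with those of DG. The proofs are in Section 4, and the counterexamples in Section 5.

## 2 The model and the estimation method

We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+Z$, where $X$ and $Z$ are independent. The error $Z$ has a known density, or else $Z=0$. The density of $X$ is
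$$f_X=r_X+d\,I_{[\tau,\infty)},\qquad d\neq0,$$
where $r_X$ is continuous and $\tau$ is interior to a known compact interval $[A,B]$.

Write $\varphi_Z$ for the characteristic function of $Z$, $\varphi_K$ for the Fourier transform of a kernel $K$, and $R(g)=\int g^2$. For a bandwidth $h=h_n$, the deconvolution kernel and the diagnostic function are the real functions
$$K_Z(u)=\frac1{2\pi}\int e^{-itu}\frac{\varphi_K(t)}{\varphi_Z(t/h)}\,dt,\qquad \hat J(x)=\frac1{nh}\sum_{i=1}^nK_Z'\Big(\frac{x-Y_i}{h}\Big).$$
The estimator of DG and its deterministic counterpart are
$$\hat\tau\in\operatorname*{argmax}_{x\in[A,B]}|\hat J(x)|,\qquad \tau_h\in\operatorname*{argmax}_{x\in[A,B]}|\mathrm E\hat J(x)|,$$
with ties broken in any measurable way.

## 3 Asymptotic law of the estimator

Asymptotic normality needs only the first two of the following conditions. The last two serve to evaluate the variance and the bias.

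**Condition H:**

(H1) $K$ is real, symmetric, continuous and integrable, and $\varphi_K$ vanishes outside some interval $[-T,T]$. Also $|K(u)|<K(0)$ for $u\ne0$, $K''(0)<0$, and $\int|uK^{(j)}(u)|\,du<\infty$ for $j=1,2,3$.

(H2) $r_X$ is Lipschitz, $\varphi_Z$ has no zeros, and $h\to0$.

(H3) $f_Y$ has a bounded derivative on $\mathbb R\setminus\{\tau\}$, and $\int|u|K_Z''(u)^2du=O(R(K_Z''))$.

(H4) $K$ is a kernel of even order $k\ge2$, so that $\varphi_K(t)=1+O(t^k)$ at $0$, and $\int|u|^{k+3}|K''(u)|\,du<\infty$. For some $l\ge0$, $r_X\in C^l(\mathbb R)$, and $r_X$ has a bounded derivative of order $m+1$ on $\mathbb R\setminus\{\tau\}$, where
$$m=\begin{cases}l+1,& l\le k,\ l\text{ even},\\ l+2,& l\le k,\ l\text{ odd},\\ k+2,& l>k.\end{cases}$$

We use the notation
$$\kappa=dK''(0),\qquad s_n^2(x)=\operatorname{Var}\{h\hat J'(x)\},\qquad a_n^2=\frac{hR(K_Z'')}{n},\qquad B_\tau=\frac{f_Y(\tau^+)+f_Y(\tau^-)}2 .$$
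The size of the noise is measured by
$$\sigma_n=\frac{\Lambda_n}{\sqrt{nh}},\qquad\text{where}\quad \Lambda_n=\max_{|t|\le T/h}\frac1{|\varphi_Z(t)|}\ \ge1.$$
A normal law with variance zero means a point mass.

### 3.1 General error case

**Theorem 3.1.** *Assume (H1), (H2) and $\sigma_n\ln(1/h)\to0$. Then $\tau_h-\tau=O(h^2)$, $\hat\tau-\tau_h=O_P(h\sigma_n)$ and*
$$\frac{\tau_h-\hat\tau}{h\,s_n(\tau_h)}\xrightarrow{\ \mathrm L\ }N\Big(0;\frac1{\kappa^2}\Big).\tag{3.1}$$
*If (H3) holds as well, then*
$$\frac{\tau_h-\hat\tau}{a_n}\xrightarrow{\ \mathrm L\ }N\Big(0;\frac{B_\tau}{\kappa^2}\Big).\tag{3.2}$$

### 3.2 Ordinary smooth error case

Under (H4), put
$$D_\tau=\frac{r_X^{(m)}(\tau^+)+(-1)^mr_X^{(m)}(\tau^-)}{m!}\int_0^\infty u^mK''(u)\,du,\qquad 
C_\tau=\begin{cases}0,&l=0,\\ \tfrac12\{r_X''(\tau^+)+r_X''(\tau^-)\},&l\ge1.\end{cases}$$
In the notation of DG, $m=k_2+1$, and $D_\tau$ is $D_{\tau,1}$ if $l\le k$ and $D_{\tau,2}$ if $l>k$. Both parts of their Theorem 4.1 therefore assert that
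$$\frac1{a_n}\Big(\tau-\hat\tau-\frac{h^{m+1}D_\tau}{\kappa}\Big)\xrightarrow{\ \mathrm L\ }N\Big(0;\frac{B_\tau}{\kappa^2}\Big).\tag{3.3}$$

**Theorem 3.2.** *Assume (H1)–(H4). Suppose that, for some $\beta\ge0$ and $c>0$, $|\varphi_Z(t)|\ge c|t|^{-\beta}$ for large $|t|$, that $R(K_Z'')\asymp h^{-2\beta}$, and that $nh^{2\beta+1}/\ln^2(1/h)\to\infty$. Then (3.2) holds. Moreover:*

*(i) If $C_\tau=0$ and $nh^{2\beta+2m+3}\to0$, then (3.3) holds.*

*(ii) If $C_\tau\ne0$, then (3.3) holds if and only if $nh^{2\beta+5}\to0$. With $h^3C_\tau$ in place of $h^{m+1}D_\tau$, it holds whenever $nh^{2\beta+7}\to0$.*

The bandwidth condition in (i) is exactly that of DG. We have $C_\tau=0$ when $l=0$, and also when $l\ge2$ and $\tau$ is an endpoint of the support, since $r_X$ is then constant on one side of $\tau$. The term $C_\tau$ is missing in DG because their equation (5.10) gives $\int u^2K''(u)\,du$ the value $0$. Its value is $2\int K=2$.

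### 3.3 Supersmooth error case

Theorem 4.2 of DG asserts that
$$\frac{\tau-\hat\tau}{h\,s_n(\tau)}-\frac{\mathrm E[h\hat J'(\tau)]}{\kappa\,s_n(\tau)}\xrightarrow{\ \mathrm L\ }N\Big(0;\frac1{\kappa^2}\Big).\tag{3.4}$$
Replacing $\tau$ by $\tau_h$ throughout turns this into (3.1), because $\mathrm E\hat J'(\tau_h)=0$ for large $n$.

**Theorem 3.3.** *Assume (H1) with $T=1$, and (H2). Suppose that $|\varphi_Z(t)|\ge c|t|^{\beta_0}\exp(-|t|^\beta/\gamma)$ for large $|t|$, where $c,\beta,\gamma>0$. Let $h=\alpha(2/\gamma)^{1/\beta}(\ln n)^{-1/\beta}$ with $\alpha>1$. Then (3.1) holds, and so does (3.2) under (H3). Under (H4),*
$$\tau-\hat\tau=\begin{cases}h^{m+1}D_\tau/\kappa+O_P(h^{m+2}),&C_\tau=0,\\ h^3C_\tau/\kappa+O_P(h^4),&C_\tau\ne0.\end{cases}$$

The difficulty with (3.4) is that its centring approximates $\tau-\tau_h$ only up to a power of $h$, whereas $s_n(\tau)$ is smaller than every power of $h$.

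### 3.4 Discussion on the conditions

The hypotheses of DG imply ours. Their standing assumptions and (A1)–(A2) give (H1)–(H2). Their (A3)–(A4) give (H3) and $R(K_Z'')\asymp h^{-2\beta}$. Their (A1), with (A6) or (A6′), gives (H4). That $\tau$ is interior to $[A,B]$ is implicit in their use of $\hat J'(\hat\tau)=0$.

Their (A5) requires $h\to0$ and
$$\sum_n n^{1+q}\big(nh^{2\beta+1+4\delta}\big)^{-p}<\infty$$
for some positive $p,q,\delta$. This forces $nh^{2\beta+1+4\delta}\to\infty$, which is stronger than our lower bound on $h$.

In the same way, the hypotheses of their Theorem 4.2 imply those of Theorem 3.3. We do not need (B4) or the variance bound (B5).

The next result shows that both corrections are necessary.

**Proposition 3.1.** *Let $\varphi_K(t)=(1-t^2)_+^8$.*

*(i) If $X$ is standard half-normal, $Z$ is standard Laplace and $h=n^{-1/10}$, then the hypotheses of Theorem 4.1 of DG hold with $l=1$, but (3.3) fails.*

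*(ii) If $X$ is standard exponential, $Z$ is standard normal and $h=\alpha(\ln n)^{-1/2}$ with $\alpha>1$, then the hypotheses of Theorem 4.2 of DG hold with $l=0$, but (3.4) fails.*

## 4 Proofs of the theorems

### 4.1 Intermediate results

We assume (H1)–(H2) throughout, take $n$ large, and write $C$ for constants that do not depend on $n$. On the scale of the bandwidth, put
$$G(u)=\hat J(\tau+hu),\qquad M=\mathrm EG,\qquad W=G-M,\qquad I=\Big[\frac{A-\tau}h,\frac{B-\tau}h\Big].$$
Then $\hat u=(\hat\tau-\tau)/h$ maximises $|G|$ on $I$, and $u_h=(\tau_h-\tau)/h$ maximises $|M|$ on $I$.

The density $f_X$ is integrable and Lipschitz on each side of $\tau$. It is therefore bounded, and so is $f_Y$. Since $\varphi_K$ is bounded with compact support, $K$ is smooth and tends to zero at infinity together with all its derivatives. The formula for $K_Z$ and Plancherel's identity give, for each fixed $j$,
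$$\|K_Z^{(j)}\|_\infty\le C\Lambda_n,\qquad R(K_Z^{(j)})\le C\Lambda_n^2.\tag{4.1}$$
Taking the expectation over $Z$ in the same formula cancels $\varphi_Z(t/h)$, so that
$$\mathrm E\Big[K_Z^{(j)}\Big(\frac{x-Y}h\Big)\,\Big|\,X\Big]=K^{(j)}\Big(\frac{x-X}h\Big).\tag{4.2}$$

**Lemma 4.1.** *For $j=0,1,2$, $\ \|M^{(j)}-dK^{(j)}\|_\infty=O(h)$.*

**Lemma 4.2.** *If $\sigma_n\ln(1/h)\to0$, then $\sup_xs_n(x)\le C\sigma_n$, and $\sup_I|W^{(j)}|\to0$ in probability for $j=0,2$.*

**Lemma 4.3.** *Under (H4), $\ M'(0)=C_\tau h^2+D_\tau h^m+O(h^{m+1})$.*

We use Lindeberg's theorem in the following form. For each $n$, consider independent centred variables whose variances add up to $1$ and whose absolute values are at most a constant $\epsilon_n$. If $\epsilon_n\to0$, their sum converges in law to $N(0;1)$.

### 4.2 Proofs of the asymptotic laws

**Proof of Theorem 3.1.**

*Localisation.* Let $(g,u^*)$ be either $(M,u_h)$ or $(G,\hat u)$, and put $\epsilon=\sup_I|g-dK|$. Then
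$$|dK(u^*)|\ge|g(u^*)|-\epsilon\ge|g(0)|-\epsilon\ge|d|K(0)-2\epsilon .$$
By (H1), $\sup_{|u|\ge\eta}|K(u)|<K(0)$ for every $\eta>0$. Lemmas 4.1 and 4.2 thus give $u_h\to0$ and $\hat u\to0$ in probability. Both maximisers are then interior to $I$. Hence $M'(u_h)=0$, and $G'(\hat u)=0$ with probability tending to one.

*Linearisation.* By the same lemmas, $\sup_I|G''-dK''|=o_P(1)$ and $\|M''-dK''\|_\infty=O(h)$. Since $K''$ is Lipschitz, the mean value theorem gives
$$G'(u_h)=(u_h-\hat u)\{\kappa+o_P(1)\},\qquad M'(0)=-u_h\{\kappa+O(h+|u_h|)\}.\tag{4.3}$$
Lemma 4.1 and $K'(0)=0$ give $M'(0)=O(h)$. Therefore $u_h=O(h)$ and
$$\tau-\tau_h=\frac{hM'(0)}\kappa\{1+O(h)\}.\tag{4.4}$$

*Normal limit.* We have
$$G'(u_h)=\frac1{nh}\sum_{i=1}^nK_Z''\Big(\frac{\tau_h-Y_i}h\Big),$$
and the summands are centred because $M'(u_h)=0$. By (4.2) and the conditional Jensen inequality,
$$nh\,s_n^2(\tau_h)=\int K_Z''(v)^2f_Y(\tau_h-hv)\,dv\ \ge\ \int K''(v)^2f_X(\tau_h-hv)\,dv.\tag{4.5}$$
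Here $\tau_h-hv=\tau+h(u_h-v)$ with $u_h\to0$, and $K''$ is symmetric. By dominated convergence, the last integral tends to
$$\tfrac12\{f_X(\tau^+)+f_X(\tau^-)\}R(K'')\ \ge\ \tfrac12|d|R(K'')>0.$$
By (4.1), each summand of $G'(u_h)/s_n(\tau_h)$ is thus bounded by $C\Lambda_n/\sqrt{nh}=C\sigma_n\to0$. Lindeberg's theorem and (4.3) prove (3.1). Since $s_n(\tau_h)\le C\sigma_n$, we also have $\hat\tau-\tau_h=O_P(h\sigma_n)$.

*Variance.* For (3.2) it suffices to show that $nh\,s_n^2(\tau_h)/R(K_Z'')\to B_\tau$. If $Z=0$, then (4.5) is an equality and this is the limit just computed. If $Z$ has a density, then $f_Y$ is the convolution of a bounded function with an integrable one. It is therefore continuous, and Lipschitz by (H3). The first integral in (4.5) then equals
$$B_\tau R(K_Z'')+O(h)\int(|u_h|+|v|)K_Z''(v)^2dv=\{B_\tau+O(h)\}R(K_Z'').\qquad\square$$

**Proof of Theorem 3.2.** Since $\Lambda_n=O(h^{-\beta})$, Theorem 3.1 applies and gives (3.2). For a deterministic sequence $b_n$, it follows that $(\tau-\hat\tau-b_n)/a_n$ has the limit in (3.2) if and only if $\tau-\tau_h-b_n=o(a_n)$. By (4.4) and Lemma 4.3,
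$$\tau-\tau_h=\begin{cases}h^{m+1}D_\tau/\kappa+O(h^{m+2}),&C_\tau=0,\\ h^3C_\tau/\kappa+O(h^4),&C_\tau\ne0,\end{cases}\tag{4.6}$$
where $m\ge3$ in the second case. Since $a_n^2\asymp h^{1-2\beta}/n$, we have $h^i=o(a_n)$ if and only if $nh^{2\beta+2i-1}\to0$. Taking $i=m+2$ proves (i). Taking $i=3$ and $i=4$ proves the two assertions of (ii). $\square$

**Proof of Theorem 3.3.** Here $\Lambda_n\le Ch^{\beta_0}\exp(h^{-\beta}/\gamma)=Ch^{\beta_0}n^{\alpha^{-\beta}/2}$. As $\alpha>1$, $\sigma_n$ is bounded by a negative power of $n$, and so is smaller than every power of $h$. The assertions follow from Theorem 3.1 and from (4.6), which rests only on (4.4) and Lemma 4.3. $\square$

### 4.3 Proofs of the intermediate results

**Proof of Lemma 4.1.** By (4.2) and the decomposition of $f_X$,
$$M^{(j)}(u)=\int K^{(j+1)}(v)f_X(\tau+hu-hv)\,dv=dK^{(j)}(u)+\int K^{(j+1)}(v)\,r_X(\tau+hu-hv)\,dv.\tag{4.7}$$
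Since $\int K^{(j+1)}=0$, we may subtract $r_X(\tau+hu)$ from $r_X(\tau+hu-hv)$ in the last integral. Its absolute value is then at most $Ch\int|vK^{(j+1)}(v)|\,dv$. $\square$

**Proof of Lemma 4.2.** For $j\le3$ and any $u$, we have $W^{(j)}(u)=\sum_i\xi_i$, where $\xi_i$ is $(nh)^{-1}K_Z^{(j+1)}(u+(\tau-Y_i)/h)$ minus its mean. As $\sigma_n\to0$, we have $nh\ge1$. By (4.1) and the boundedness of $f_Y$, there is $\lambda=C\sigma_n$, independent of $u$ and $j$, such that
$$|\xi_i|\le\lambda,\qquad\sum_i\mathrm E\xi_i^2\le\frac{\|f_Y\|_\infty R(K_Z^{(j+1)})}{nh}\le\lambda^2 .$$
The case $j=1$ gives the bound on $s_n$. From $e^x\le1+x+x^2$ for $|x|\le1$ we obtain
$$\mathrm Ee^{\pm W^{(j)}(u)/\lambda}\le\prod_i\big(1+\mathrm E\xi_i^2/\lambda^2\big)\le e,\qquad\text{so that}\qquad \mathrm Ee^{|W^{(j)}(u)|/\lambda}\le2e .$$

Now let $j\le2$. On an interval $U$ of length one,
$$\sup_U|W^{(j)}|\le\int_U\big(|W^{(j)}|+|W^{(j+1)}|\big).$$
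Convexity of the exponential then gives
$$\mathrm E\exp\Big(\frac{\sup_U|W^{(j)}|}{2\lambda}\Big)\le\frac12\int_U\mathrm E\Big[e^{|W^{(j)}(u)|/\lambda}+e^{|W^{(j+1)}(u)|/\lambda}\Big]du\le2e .$$
At most $C/h$ such intervals cover $I$. By Markov's inequality, for every $\epsilon>0$,
$$P\Big(\sup_I|W^{(j)}|>\epsilon\Big)\le Ch^{-1}e^{-\epsilon/(2\lambda)}.$$
This tends to zero because $\lambda\ln(1/h)\to0$. $\square$

**Proof of Lemma 4.3.** By (4.7) and the symmetry of $K''$,
$$M'(0)=\int_0^\infty K''(v)\{r_X(\tau+hv)+r_X(\tau-hv)\}\,dv.$$
Since $r_X^{(m+1)}$ is bounded off $\tau$, the one-sided limits of the lower derivatives exist. Taylor's formula on each side of $\tau$ gives
$$M'(0)=\sum_{i=0}^m\frac{h^i}{i!}\big\{r_X^{(i)}(\tau^+)+(-1)^ir_X^{(i)}(\tau^-)\big\}\int_0^\infty v^iK''(v)\,dv+O(h^{m+1}),$$
where the remainder is integrable because $m+1\le k+3$.

The term $i=m$ is $D_\tau h^m$. If $i<m$ is odd, then $i\le l$ and the expression in braces vanishes. If $i<m$ is even, then $i\le k$ and the integral is half the $i$th moment of $K''$. The Fourier transform of $K''$ is $-t^2\varphi_K(t)=-t^2+O(t^{k+2})$, so this moment is $2$ for $i=2$ and $0$ otherwise. Finally, $2<m$ exactly when $l\ge1$, and the term $i=2$ is then $C_\tau h^2$. $\square$

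## 5 Proof of Proposition 3.1

For every $j$, the function $t^j\varphi_K(t)$ is of class $C^7$ with compact support, so $K^{(j)}(u)=O(|u|^{-7})$. Since $\varphi_K\ge0$, we have $|K(u)|<K(0)$ for $u\neq0$, $K''(0)<0$ and $K^{(4)}(0)>0$. Thus $K$ is a second order kernel satisfying (A1) and (B1) of DG.

In both examples $\tau=0$, the function $r_X$ is bounded and Lipschitz with bounded derivatives of all orders off $0$, and $f_Y$ and $f_Y'$ are bounded. It remains to check the conditions on $K_Z$ and $h$, and to disprove the stated limits.

*Case (i).* Here $\beta=2$ and $K_Z=K-h^{-2}K''$, which gives the norm bounds in (A4). Condition (A5) holds with $\delta=1/4$, $q=1$ and $p=8$. We have $r_X\in C^1(\mathbb R)$, $m=3$ and $nh^{13}\to0$, as DG require. However, $C_\tau=-(2\pi)^{-1/2}$ and $nh^9\to\infty$. By Theorem 3.2(ii), (3.3) fails.

*Case (ii).* Here $\beta=\gamma=2$, $\beta_0=0$, $\Lambda_n=e^{1/(2h^2)}$ and
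$$K_Z''(v)=-\frac1\pi\int_0^1t^2\cos(tv)(1-t^2)^8e^{t^2/(2h^2)}dt .$$
Two integrations by parts give $(1+v^2)|K_Z''(v)|\le Ch^{-4}\Lambda_n$. With (4.1), this gives the norm bounds in (B4).

For $|v|\le1$ the integrand is nonnegative. Keeping only $1-2h^2\le t\le1-h^2$ gives $|K_Z''(v)|\ge c\,h^{18}\Lambda_n$ for some $c>0$. Since $f_Y$ is continuous and positive,
$$h^{-1}\int K_Z''(v)^2f_Y(-hv)\,dv\ge c'h^{35}e^{1/h^2}$$
for some $c'>0$, which implies (B5).

Now $d=1$ and $M(u)=\int_{-\infty}^uK'(v)e^{-h(u-v)}dv$, so $M'=K'-hM$. Hence
$$M'(0)=-hM(0),\qquad K'(u_h)=hM(u_h),$$
and (4.4) gives $u_h/h\to K(0)/\kappa<0$. Expanding $K'$ about $0$ and $M$ about $u_h$, we find
$$\begin{aligned}\kappa u_h+M'(0)&=\{\kappa u_h-K'(u_h)\}+h\{M(u_h)-M(0)\}\\&=\tfrac16K^{(4)}(0)|u_h|^3+\tfrac12|\kappa|hu_h^2+o(h^3)\ \asymp\ h^3 .\end{aligned}$$
The left side of (3.4) equals $-\{\kappa\hat u+M'(0)\}/\{\kappa s_n(\tau)\}$. We have $\hat u=u_h+O_P(\sigma_n)$, $s_n(\tau)\le C\sigma_n$ and $\sigma_n=o(h^3)$. Its absolute value therefore tends to infinity in probability. $\square$
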